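# RECENCY SUFFICES UP TO A CONSTANT: MEMORY CONSOLIDATION UNDER SUBADDITIVE WRITE PRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learner that consolidates memories into weights pays for the items it replays, and pays again at query time for each separately fitted module, or frame, that it keeps. We ask how much it gains by choosing what to replay. For every positive, monotone, subadditive write price, the gain is at most a constant factor. Any policy can be converted online into one that replays only its most recently written items, delays no item, never holds more frames, and spends at most a constant times as much on writes.

We then give deterministic policies of this kind that compete with the offline optimum when unwritten items pay arbitrary rents. The ratio is constant when serving cost is linear in the number of frames. It is $O((k+1)/(k+1-h))$ for a policy with at most $k$ frames against an optimum with at most $h\le k$. These two bounds assume that a round's costs are known before its writes, that a write takes all waiting items or none, and that everything is written by an announced last round. As a consequence, linear Bigtable merge compaction has a constant-competitive algorithm that merges only at the top of the stack, refuting a conjecture of Mathieu, Staelin, Young and Yousefi. Our constants are large.

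## 1 INTRODUCTION

An agent with a hybrid memory moves items from a context store into its weights by *writes*. Items fitted in one write share a reference frame, and scores from different frames are not directly comparable. Anonymous (2027) shows that, under its misalignment charge, policies that never revisit a frame have no finite competitive ratio. It also shows that replaying every written class restores the guarantees of TCP acknowledgment. That positive result needs a write price independent of the store, although the write touches every stored class.

Once replay is paid for, revisiting everything is expensive. The agent can instead keep several frames and consult each one, as with the ten resident adapters in that paper's language-model experiment. It must then decide when to write, how much to replay, and which items to replay. The simplest answer to the last question is a recency buffer, which the same paper takes as the baseline for a selection rule to beat.

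Recency looks weak in the worst case. If many light frames lie beneath a newer heavy one, a selective policy can combine them cheaply, while a recency policy must rewrite the heavy frame too. Such configurations can be nested. For the corresponding storage problem, Mathieu et al. (2014) conjectured that a constant competitive ratio requires merges in the interior of the stack.

We prove that selection is worth only a constant factor in write cost, and nothing in the number of frames.

**The model.** Writing a set $S$ creates a frame and costs $f(S)$, where $f$ is positive, monotone and subadditive. A setup price plus a price per item is the basic example. Unwritten items pay rent. Frames are consulted separately, so a charge for the number of frames replaces the misalignment charge.

**Contributions.** (1) *Recency dominance* (Section 4): every policy can be converted online into a recency policy with the same rent, no more frames in any round, and a constant factor more write cost. (2) *Guarantees at store-dependent prices* (Section 5): under Assumption A2, recency policies that decide both timing and replay are constant-competitive for linear serving costs. Under frame caps $k\ge h$ their ratio is $O((k+1)/(k+1-h))$. (3) *The interior-merge conjecture is false* (Corollary 4).

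## 2 RELATED WORK

**Merge policies.** Maintaining data by rebuilding static components goes back to Bentley & Saxe (1980). The closest work consists of two papers on its competitive analysis. Mathieu et al. (2014) study policies that merge only at the top of a stack. For linear read costs they obtain a constant ratio on read-heavy inputs, leave general inputs open, and make the conjecture above. Mathieu et al. (2021) give a $\Theta(\log^* m)$-competitive policy for $m$ insertions with additive prices, using merges outside the top of the stack. They also prove that $k$ is the optimal deterministic ratio when both policies are capped at $k$ components.

For additive prices, the second paper shows that some *offline* optimum is "newest-first", their term for a recency policy. Theorem 1 is an online counterpart. Neither paper has rent on unwritten items. Wang et al. (2026) study worst-case write–read products in the stack model rather than competitive ratios.

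**Online algorithms.** Our timing rule extends the break-even rule of Dooly et al. (2001). Keeping an object for a time proportional to its price is the idea behind Greedy-Dual (Young, 1994), and appears in Mathieu et al. (2021). The bound for unequal caps parallels the paging bound of Sleator & Tarjan (1985). Rebuilding when a constant fraction of a structure is dead is standard (Overmars, 1983). The main new ingredient is the stack procedure of Appendix A.

## 3 FRAMES AND RECENCY WRITES

In each round $t=1,\dots,n$ finitely many items arrive. An item is *pending* until it is first written.

**Definition 1 (Policies).** A *write* chooses a nonempty set $S$ of arrived items, pays $f(S)$, and creates a *frame* on $S$. The frame is *resident* until it is discarded, which is free. At the end of each round, every item written so far must belong to a resident frame. Let $B_t$ be the set of items first written in round $t$, and let $B[u,t]=B_u\cup\dots\cup B_t$.

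A *recency policy* makes at most one write per round. It writes $B_t$ together with zero or more of its newest frames, and discards those frames.

**Assumption A1 (Prices).** $f(\emptyset)=0$, and $f(S)>0$ otherwise. For all $S,S'$,
$$f(S)\le f(S\cup S')\le f(S)+f(S').$$
A policy can evaluate $f$ on sets of arrived items.

Examples include $K+c|S|$, the total size of the items, and the number of distinct facts they contain.

**Remark 1 (Separate serving removes the geometry).** Consider the whitened Gaussian model of Anonymous (2027), with classes as items. By its Lemma 7, a frame scores class $r$ by $\mu_r^\top x-\frac12\|\mu_r\|^2$ plus a term common to the frame. The frame's winner is therefore its class with the nearest mean. Comparing the winners by distance to their stored means gives the equal-prior Bayes rule on the written classes, for every geometry. This takes one retrieval per frame.

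## 4 RECENCY DOMINANCE

Throughout, $C=10^5$.

**Theorem 1 (Recency dominance).** *Under Assumption A1, a deterministic online conversion turns any policy $\pi$ into a recency policy $\pi'$ such that, for every round $t$:*

***(a)*** *$\pi'$ has the same set $B_t$ as $\pi$;*

***(b)*** *$\pi'$ ends the round with no more resident frames than $\pi$;*

***(c)*** *the write cost of $\pi'$ through round $t$ is at most $C$ times that of $\pi$.*

In words: consider any objective that adds write cost, rent, and nonnegative nondecreasing functions of the frame counts. Restricting to recency changes its best competitive ratio by at most a factor $C$. This covers hard caps and randomized policies, since the conversion works on each realization.

The conversion uses only the prices and lifetimes of the frames of $\pi$.

**Definition 2 (Leases).** A *lease* has a positive size and a purchase round. It is *live* from its purchase until it ends, which may happen without notice. A schedule of leases is *adequate* for $(B_t)$ if, at the end of every round $t$ and for every $u\le t$,
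$$\text{total size of live leases bought in rounds }u,\dots,t\ \ge\ f(B[u,t]).\tag{1}$$

**Proposition 2 (From leases to frames).** *Under Assumption A1, given the sets $B_t$ and an adequate schedule online, a recency policy can first write each $B_t$ in round $t$ and end each round with no more frames than live leases. Its write cost is at most $C$ times the total size of the leases bought.*

*Proof of Theorem 1.* For each write of $\pi$, buy a lease whose size is the price paid and which is live while that frame is resident. Every item of $B[u,t]$ lies in a resident frame created in round $u$ or later. Assumption A1 gives (1), and Proposition 2 applies. □

*Proof idea for Proposition 2 (Appendices A and B).* Leases are stacked in purchase order and grouped into blocks, each carrying at most one frame. A block that is lighter than all older ones must justify staying separate. Either it is a constant fraction of the weight from it upward, or much smaller leases make up such a fraction. This invariant bounds the number of blocks by the number of live leases.

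When the invariant fails we merge, and the difficulty is that the same weight might be charged repeatedly. After each such merge we therefore enforce a stricter threshold on the next stretch of input. A later failure then cannot consist mostly of earlier failures, apart from weight that is charged a bounded number of times.

## 5 THE COMPETITIVE GUARANTEES

**Assumption A2 (Scheduling).** At the start of round $t$, the arrivals and a rent $r_t(x)\in[0,\infty]$ for each arrived item are revealed, together with any serving price. Items still pending at the end of the round pay their rent. A write contains either all pending items or none, and a write containing a pending item is a *flush*. Round $n$ is announced as the last when it starts, and no item may be pending at its end. These rules also bind the offline optimum, which is otherwise free to replay any items.

**Theorem 3 (Consolidation at store-dependent prices).** *Under Assumptions A1 and A2, there are deterministic online recency policies with the following guarantees.*

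***(a) Linear serving.*** *Suppose round $t$ charges $q_t\max(1,N_t)$, where $q_t\ge0$ and $N_t$ is the number of frames resident at its end. The policy's total write, rent and serving cost is at most $17C$ times the optimum.*

***(b) Frame caps.*** *Given $k\ge1$, the policy ends every round with at most $k$ frames. For every $1\le h\le k$, its write and rent cost is at most*
$$17C\cdot\frac{k+1}{k+1-h}$$
*times that of the best offline policy ending every round with at most $h$ frames.*

In words: the ratios do not depend on the store size, the horizon, the rents or the price function. Under a cap, doubling the allowed number of frames gives a ratio independent of the cap. At $k=h=1$ every write of the policy covers all written items, which is covering replay at a price that grows with the store.

*Proof idea (Appendices C and D).* Whenever (1) fails, the policy buys a lease for the whole offending suffix, lasting for a time equal to that suffix's price. It flushes once accrued rent exceeds the price of the pending items plus the value of the leases bought since the last flush. Proposition 2 turns the leases into writes.

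In *linear Bigtable merge compaction* (Mathieu et al., 2014), step $t$ reveals a file length $\ell_t\ge0$ and a read rate $q_t\ge0$. The file is pushed onto a stack, and a top segment containing it is merged into one file. The step costs the merged length plus $q_t$ times the resulting stack size.

**Corollary 4 (Interior merges are unnecessary).** *Linear Bigtable merge compaction has a deterministic $(17C+1)$-competitive online algorithm.*

## 6 LIMITATIONS AND OUTLOOK

The constants are too large for practical use, and we report no experiments. Serving cost depends only on the number of frames, so we do not bound the misalignment excess when several frames share one argmax. Subadditivity excludes the quadratic fitting cost used in the measurements of Anonymous (2027). Theorem 1 permits arbitrary choices of which pending items to write, but Theorem 3 compares only with policies that flush all of them together. The best constants, and guarantees against selective flushing, remain open.

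## GUIDE TO THE APPENDICES

Appendix A analyzes a stack that only receives weight. Appendix B lets leases end and proves Proposition 2. Appendix C gives the rule for buying leases. Appendix D adds rent and proves Theorem 3 and Corollary 4.

## A THE STACK PROCEDURE

### A.1 The procedure

The input is a sequence of *packets* $1,2,\dots$ with positive weights $w_1,w_2,\dots$. Write $w(I)$ for the weight of a set of packets, and $w[a,b]$ for that of an interval. After step $s$, the packets $[1,s]$ are partitioned into intervals called *blocks*. For a block $X=[a,e]$:

- Its *rank* is $\operatorname{rk}(X)=\lfloor\log_2 w(X)\rfloor$.
- It is a *record* if its rank is strictly below that of every older block. This status is fixed while $X$ exists, since we only merge suffixes.
- Its *tail* is $[a,s]$, of weight $D(X)$.
- A packet of the tail *supports* $X$ if it lies in $X$ or has weight at most $2^{\operatorname{rk}(X)-13}$.
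- Its *density* is the supporting weight divided by $D(X)$.

Some steps $g$ set a *guard* $(g,V)$. The guard is *active* at step $s>g$ if $w[g+1,s]\le8V$. An active guard *watches* the oldest record starting after $g$, if there is one. A record is *bad* if its density is below $1/12$, or if it is watched and its density is below $1/2$.

**Step $s$.** Append $\{s\}$ as a block. If there is a bad record, let $X=[a,e]$ be the oldest one. The new block has density $1$, so $e<s$.

- *Eager merge.* If $X$ is watched, merge its tail into one block.
- *Lazy merge.* Otherwise put $I=[a,s-1]$ and $V=w(I)$. Merge the longest tail $[a',s]$ with $w[a',s-1]\le8V$, and set the guard $(s,V)$. Call $I$ a *lazy interval* and $X$ its *first block*.

The *cost* of a step is the weight of the last block after it.

**Lemma 5 (Invariant).** *After each step no record is bad. If $u$ starts a block after step $t$, then no merge in steps $u,\dots,t$ included a packet before $u$.*

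*Proof.* The last block has density $1$. Any other block surviving a merge is older than the oldest bad record. Its density, its record status and whether it is watched are unchanged by the merge. The second claim holds because blocks are never split. □

### A.2 The cost

**Lemma 6 (Linear cost).** *If $u$ starts a block after step $t$, then steps $u,\dots,t$ cost at most $1935\,W$, where $W=w[u,t]$.*

*Proof.* By Lemma 5, all these merges lie inside $[u,t]$. Sums over $I$ below range over the lazy intervals of these steps.

*Eager merges.* Fix $g$, and consider steps $s'<s$ that each merge the tail of the oldest record starting after $g$. After step $s'$, no block starting after $g$ is a record, except possibly the last. Hence the record $Y$ chosen at step $s$ either contains $s'$ or starts after it. The rest of its tail lies in $[s'+1,s]$.

Since the density of $Y$ is below $1/2$, we have $w(Y)<D(Y)/2$. Step $s$ therefore costs at most $2w[s'+1,s]$. The first such merge obeys the same bound with $s'=g$.

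So the eager merges due to a guard $(g,V)$ with $g\ge u$ cost at most $16V$ in total. Each eager merge due to an earlier guard starts at the oldest record after $u-1$, so together those cost at most $2W$. A lazy step $s$ costs at most $8V+w_s$, and a step without a merge costs $w_s$. The total is at most
$$3W+24\sum_I w(I).\tag{2}$$

*Nesting.* After the step creating $I=[a,s-1]$, the packets $[a,s]$ stay in one block. A later lazy interval therefore contains $[a,s]$ or starts after $s$. Call the maximal lazy intervals strictly inside $I$ its *children*. Let $\operatorname{new}(I)$ be the weight of the packets of $I$ in no child. Then $\sum_I\operatorname{new}(I)\le W$.

Ranks of first blocks strictly increase along nested lazy intervals. To see this, let $I=[a,s-1]\subsetneq I'$ have first blocks $X$ and $X'$. If $[a,s]\subseteq X'$, then $w(X')>12w(X)$, since $X$ had density below $1/12$. Otherwise $X'$ precedes $X$ and already existed at step $s$, when $X$ was a record.

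If the first block of $I$ has rank $j$, let $\operatorname{med}(I)$ be the total weight of the packets of $I$ with weights in $(2^{j-13},2^j)$. A packet qualifies for at most $13$ values of $j$, so $\sum_I\operatorname{med}(I)\le13W$.

*One lazy interval.* Fix $I=[a,s-1]$, of weight $V$, with first block $X$ of rank $j$. Each child lies inside $X$ or after it. List those after it in order as $I_i=[a_i,s_i-1]$, with weights $V_i$. The merge at step $s_i$ left $X$ intact, so $w[a,s_i-1]>8V_i$. In particular $V_i<V/8$.

Call $I_i$ *guarded* if the guard set by an earlier member of this list is active at step $s_i-1$. If $I_i,I_{i'}$ are consecutive unguarded members, then
$$w[s_i+1,s_{i'}-1]>8V_i .$$
These ranges are disjoint subsets of $I$. The unguarded members other than the last thus weigh at most $V/8$, and all of them weigh at most $V/4$.

Now let $I_i$ be guarded. After step $s_i-1$ its first block is a record, so the active guard watches some record $Y$ starting after $X$ and no later than $a_i$. Let $J_i$ be the tail of $Y$ at that moment. Then $I_i\subseteq J_i\subseteq I\setminus X$.

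Call a packet *light* if its weight is below $2^j$. Since $\operatorname{rk}(Y)<j$, every packet supporting $Y$ is light. By Lemma 5, at least half the weight of $J_i$ is light.

Take a minimal subfamily of the intervals $J_i$ with the same union. No packet lies in three of them. If $\lambda$ is the light weight in $I\setminus X$, the union therefore contains at most $2\lambda$ of other weight. So the guarded members weigh at most $3\lambda$.

Every light packet either supports $X$ or is counted in $\operatorname{med}(I)$. The density of $X$ at step $s$ was below $1/12$, so
$$w(X)+\lambda\le\frac{V+w_s}{12}+\operatorname{med}(I).$$
Combining the bounds,
$$V\le\operatorname{new}(I)+w(X)+\frac V4+3\lambda\le\operatorname{new}(I)+\frac V2+\frac{w_s}4+3\operatorname{med}(I).$$
Thus $V\le2\operatorname{new}(I)+w_s/2+6\operatorname{med}(I)$. Summing gives $\sum_I w(I)\le80.5\,W$, and (2) is at most $1935\,W$. □

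## B RECENCY DOMINANCE

### B.1 The policy

We maintain a sequence of packets, in the state produced by Appendix A. Each packet owns an interval of rounds, and these intervals partition an initial segment of the rounds. A packet holds the leases bought in its rounds that were live when it was formed. Its weight is their total size and never changes.

A held lease that has ended is *dead*. A tail is *stale* if dead leases make up at least $1/48$ of its weight. The frame of a block is the union of the sets $B_v$ over its rounds $v$, and is omitted if empty.

In round $t$, after the round's purchases and endings:

1. If some tail is stale, delete the longest stale tail and the guards set at its steps.
2. Let $u$ be the first round owned by no remaining packet. If any lease bought in $[u,t]$ is live, form one packet from all such leases, owning $[u,t]$. Run one step of the stack procedure and write the frame of the last block, replacing the frames it absorbs.

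If no packet is formed, (1) gives $f(B[u,t])=0$, so $B[u,t]$ is empty. The frames therefore partition the written items, and this is a recency policy.

By Lemma 5, a deletion returns the procedure to its state just before the first deleted packet arrived. No stale tail remains after a deletion, since together with the deleted tail it would have formed a longer stale tail. Appending a fully live packet and merging creates none. Hence every round ends with no bad record and no stale tail.

### B.2 The number of frames

**Lemma 7 (Counting blocks).** *At the end of each round there are no more blocks than live leases.*

*Proof.* Call a block $Z$ *dominant* if $w(Z)\ge D(Z)/48$. Its tail is not stale, so $Z$ holds a live lease. Reserve one such lease for each dominant block. It remains to bound the other blocks by the unreserved live leases.

Suppose a nondominant block $Z$ has rank $j$. Let $X$ be the oldest block of rank at most $j$, and put $D=D(X)$ and $\sigma_j=2^{j-13}$. Then $X$ is a record, and its tail contains every block of rank $j$. Moreover,
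$$D\ge D(Z)>48\cdot2^j,\qquad w(X)<2^{j+1}<D/24,\qquad \sigma_j<2^{-18}D.$$
The density of $X$ is at least $1/12$. So packets of weight at most $\sigma_j$ contribute more than $D/24$ to its tail. Dead leases contribute less than $D/48$. Live leases of size at most $\sigma_j$ therefore contribute more than $D/48$.

Little of this weight is reserved. Fix $i\ge0$, and consider the dominant blocks with tail weight in $(2^{-i-1}D,\,2^{-i}D]$. Each weighs more than $2^{-i}D/96$, and together they weigh at most $2^{-i}D$. There are thus fewer than $96$, and each reserves a lease of size at most $2^{-i}D$. The reserved leases of size at most $\sigma_j$ in the tail of $X$ have total size at most
$$96D\sum_{i\ge0}\min(2^{-i},2^{-18})=\frac{96\cdot20}{2^{18}}D<\frac D{96}.$$

Let $\Lambda(\sigma)$ be the total size of all unreserved live leases of size at most $\sigma$. We have shown that $\Lambda(\sigma_j)\ge D/96$. The number of blocks of rank $j$ is at most $D/2^j\le96\Lambda(\sigma_j)/2^j$.

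Sum this over the ranks that have a nondominant block. An unreserved live lease of size $y$ contributes at most
$$96y\sum_{j:\,2^j\ge2^{13}y}2^{-j}\le\frac{192}{2^{13}}<1 .$$
So there are no more nondominant blocks than unreserved live leases. □

### B.3 Proof of Proposition 2

Lemma 7 bounds the frames. By (1), the price of each write is at most the live lease size in the last block, hence at most the cost of the step.

Group the packets ever formed by the deletion that removes them, with one more group for the survivors. Each group is a tail, so Lemma 6 applies to it. The write cost is at most $1935$ times the total weight of all packets formed.

Let $Y$ be the total size of the leases bought. A packet consists of new leases and of live leases from the tail just deleted. In a deleted tail, the live weight is at most $47$ times the dead weight. A lease is dead in at most one deleted tail, because it is never packed again. The packets therefore weigh at most $48Y$ in total, and $1935\cdot48<C$. □

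## C BUYING LEASES

The rule runs in *ticks*. Tick $t$ has a clock advance $q_t\ge0$ and a possibly empty set $B_t$ of newly written items. Put $\tau_t=q_1+\dots+q_t$. A lease of *value* $p$ bought at tick $b$ has size $2p$, and *expires* when the clock reaches $\tau_b+p$.

At tick $t$, first move the clock from $\tau_{t-1}$ to $\tau_t$. Then, if (1) fails with ticks in place of rounds, take the smallest failing $u$. *Cancel* all live leases bought at tick $u$ or later, and buy one of value $p=f(B[u,t])$. Its *window* is $[u,t]$.

The cancelled leases have total size below $p$. So (1) now holds for indices before $u$ because their totals increased, and for the other indices by monotonicity. Leases that are live simultaneously have disjoint windows, since otherwise the later would have cancelled the earlier.

For the analysis, a *voucher* is an interval of ticks $[b,e]$ with a nonnegative amount. It *applies* to a lease with window $[u,t]$ if $u\le b\le t\le e$. A family of vouchers *funds* the run if each lease's value is at most the total amount of the vouchers applying to it.

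**Lemma 8 (Lease accounting).** *Let a funding family have total amount $P$ and total duration $L=\sum(\tau_e-\tau_b)$. Let $T$ be the integral of the number of live leases over clock time, and let $\Pi$ be the total value bought. Then*
$$T\le P+L,\qquad \Pi\le2(T+P).$$

*Proof.* During the advance of tick $t'$, call a live lease *backed* if a voucher applying to it has $e\ge t'$. That voucher has $b<t'\le e$, with $b$ in the lease's window. Simultaneously backed leases thus have distinct vouchers, and backed time contributes at most $L$ to $T$.

A lease that is ever live and unbacked contributes at most its value. Charge this to the vouchers applying to it. For each such voucher $[b,e]$, the lease was live at the end of tick $e$ and has $b$ in its window. At most one lease has these two properties. The charges therefore total at most $P$, which proves the first bound.

Expired leases have total value at most $T$. Leases live at the end have disjoint windows, so their total value is at most $P$. A purchase of value $p$ cancels value below $p/2$. Hence $\Pi\le T+P+\Pi/2$. □

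## D THE COMPETITIVE GUARANTEES

### D.1 The policies

In a round $t<n$, let $E$ be the pending set. Let $R$ be the rent paid since the last flush plus this round's rent on $E$. Let $G$ be the total value of the leases bought since the last flush, including those of its round. Before the first flush, count from the start. The policy flushes exactly when
$$R>G+f(E).\tag{3}$$
This determines $B_t$. It then runs the rule of Appendix C.

- For part (a), the round is one tick, with advance $q_t$.
- For part (b), the round begins with a tick of advance $0$ carrying $B_t$. While more than $k$ leases are live, add a tick with no items that advances the clock to the next expiry.

The loop in (b) terminates. A window must contain an item, so it starts no later than the round's first tick. Hence at most one lease from the current round is live at a time. Such leases have values bounded below by a positive number, and every added tick expires a lease. Infinitely many ticks would send the clock to infinity and expire all older leases, leaving at most $1\le k$.

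The leases form an adequate schedule, and Proposition 2 supplies the writes. In round $n$ the policy writes all items as one frame. In (b) it never ends a round with more than $k$ frames.

### D.2 Proof of Theorem 3

Let the optimum pay $W^*$ for writes, $R^*$ in rent and $S^*$ for serving, with $S^*=0$ in (b). Their sum is $\mathrm{OPT}$.

*Phases.* Let $t_1<\dots<t_{m-1}$ be the policy's flush rounds before $n$, and put $t_0=0$ and $t_m=n$. *Phase* $i$ consists of the rounds $(t_{i-1},t_i]$, and $E_i$ is the set of items arriving in it. For $i\ge2$, *period* $i$ consists of the rounds $[t_{i-1},t_i)$. Let $G_i$ be the value bought in period $i$, with $G_1=0$. Every purchase belongs to a period.

By (3) and monotonicity, the policy pays rent at most $G_i+f(E_i)$ in phase $i$.

Call phase $i$ *quiet* if $i<m$ and the optimum does not flush in it, and *busy* otherwise. In a quiet phase, every item pending for the policy is pending for the optimum. By (3) at round $t_i$,
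$$\sum_{i\text{ quiet}}\big(G_i+f(E_i)\big)\le R^*.\tag{4}$$

The optimum first writes each item of $E_i$ either in phase $i$ or at its first flush after that phase. The second case does not arise for $i=m$. Those later flushes are distinct for distinct busy $i<m$, since each such phase contains a flush. By Assumption A1,
$$\sum_{i\text{ busy}}f(E_i)\le2W^*.\tag{5}$$
The policy's rent is therefore at most $\Pi+2\,\mathrm{OPT}$.

*Comparison frames.* For each period $i$ we choose a round $z_i$ and a family $\mathcal F_i$ of the optimum's frames. Frames created by different writes count as distinct.

- In (a), $z_i$ is a round of period $i$ that the optimum ends with the fewest frames. The family consists of those frames and the optimum's first flush in phase $i$, if there is one.
- In (b), $z_i=t_i$, and the family consists of the frames resident at the end of that round.

If phase $i$ is busy, then $\mathcal F_i$ covers $E_1\cup\dots\cup E_{i-1}$. Indeed, in (a) any such item still pending after round $z_i$ belongs to the optimum's first flush in phase $i$. In (b) all these items are written by round $t_i$.

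*Vouchers.* Give each purchase in a quiet period a one-tick voucher for its value. For each frame $F$ that the optimum writes in phase $j$, create at most two vouchers of amount $f(F)$:

1. one spanning period $j$, if $F\in\mathcal F_j$;
2. one spanning periods $j+1,\dots,i'$, where $i'>j$ is the last index with $F\in\mathcal F_{i'}$, if there is one.

These fund the run. Take a purchase in a busy period $i$. The items of its window are $E_l\cup\dots\cup E_{i-1}$ for some $l<i$, and the window starts no later than the first tick of round $t_l$. A frame of $\mathcal F_i$ containing one of these items was written in a phase $j$ with $l\le j\le i$.

If $j=i$, its first voucher starts with round $t_{i-1}$ and applies. If $j<i$, its second starts with round $t_j$ and applies. These frames cover the window's items, so their prices sum to at least the lease's value.

By (4),
$$P\le2W^*+R^*.$$

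A frame with a second voucher is resident from its write through round $z_{i'}$. It therefore belongs to $\mathcal F_i$ for every $j<i\le i'$. So at most $|\mathcal F_i|$ frame vouchers span period $i$. One-tick vouchers have duration zero. Writing $Q_i$ for the clock advance in period $i$, we obtain
$$L\le\sum_i|\mathcal F_i|\,Q_i.\tag{6}$$

*Part (a).* In each round $t$ of period $i$ we have $|\mathcal F_i|\le2\max(1,N_t^*)$, where $N_t^*$ is the optimum's frame count. So (6) gives $L\le2S^*$. Lemma 8 yields $T\le2\,\mathrm{OPT}$ and $\Pi\le8\,\mathrm{OPT}$.

Lease sizes total $2\Pi$, and the last write costs at most $W^*$ by Assumption A1. Writes therefore cost at most $(16C+1)\,\mathrm{OPT}$. Rent is at most $10\,\mathrm{OPT}$.

Of the leases live at the end of a tick, all but at most one were live throughout its advance. Serving thus costs at most $T+\sum_tq_t\le3\,\mathrm{OPT}$. The total is at most $(16C+14)\,\mathrm{OPT}\le17C\,\mathrm{OPT}$.

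*Part (b).* Put $Q=\sum_iQ_i$ and $\rho=(k+1)/(k+1-h)$. The clock moves only while at least $k+1$ leases are live, so $T\ge(k+1)Q$. By (6), $L\le hQ$. Lemma 8 gives
$$T\le P+\frac{h}{k+1}\,T,\qquad\text{hence}\qquad T\le\rho P.$$
It follows that $\Pi\le2(\rho+1)P\le8\rho\,\mathrm{OPT}$. Writes cost at most $(16C\rho+1)\,\mathrm{OPT}$ and rent at most $(8\rho+2)\,\mathrm{OPT}$. The sum is at most $17C\rho\,\mathrm{OPT}$. □

### D.3 Proof of Corollary 4

Treat each file of positive length as an item with infinite rent, and let $f$ be total length. Treat a file of length zero as no arrival. For the analysis, append a last round with no arrival and serving price zero. The policy's earlier actions do not depend on when that round comes.

Every compaction schedule gives a consolidation policy of no greater cost. Conversely, the policy of Theorem 3(a) writes each item on arrival, and each of its writes merges a top segment of the stack. Keep the zero-length files received since its last write merged in one extra file on top, which the next write absorbs for free. This adds at most $\sum_tq_t$, an amount that every compaction schedule pays. The ratio is at most $17C+1$. □
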